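# Misconvergence and worst-case rate of the multidirectional method for the generalized singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct matrix pairs that limit what can be proved about MDGSVD, the multidirectional method of Zwaan and Hochstenbach for extremal generalized singular values. For all restart dimensions $j\ge1$ and $\ell\ge j+2$, there is a diagonal pair of order $\ell+3$ with an open set of starting vectors from which the method, in exact arithmetic, never breaks down and converges linearly to the second smallest value instead of the smallest. The missed value can be arbitrarily well separated, and the second matrix arbitrarily close to the identity. For large pairs obtained by repeating the diagonal entries, Gaussian starting vectors lead to the wrong limit with probability exponentially close to one. For any fixed tolerance, the wrong answer persists under sufficiently small perturbations of these pairs. We also give pairs of every order $n\ge4$ on which, in the limit of an accurate start, the method attains the steepest descent factor in each of its first $n-3$ iterations, with or without restarts.

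**Key words.** GSVD, multidirectional subspace expansion, subspace truncation, thick restart, misconvergence.

**AMS subject classification.** 15A18, 65F15, 65F50.

## 1 Introduction

The generalized singular value decomposition (GSVD) of a pair $(A,B)$ [15] is a standard tool in regularization and discriminant analysis. For large pairs one usually computes a few extremal values with a subspace method and accepts them once the residual is small. A small residual does not show that a value is extremal, so the user relies on the iteration to find the right one.

Available methods include Jacobi–Davidson-type methods [9, 10], joint bidiagonalization [5], and a variant of LOBPCG [17]. Zwaan and Hochstenbach [18] proposed two methods without inner iterations. The first, GDGSVD, expands the search space with the residual of the current approximation $y$. The second, MDGSVD, expands it with both $A^*Ay$ and $B^*By$ and then discards the worst Ritz vector; see also [19]. They prove monotonicity and an asymptotic bound of steepest descent type. In their experiments MDGSVD is much faster than this bound, although they also observe temporary misconvergence. We know of no later result that improves the bound for MDGSVD or identifies its limit.

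For $B=I$ the natural counterpart is the restarted Lanczos method. There, misconvergence can only be temporary: Aishima [1] proves convergence to the desired eigenvalues from every start that is not orthogonal to their eigenvectors. Probabilistic bounds for the unrestarted method are given in [3]. Similarly, gradient descent with a small fixed step almost surely avoids strict saddle points [13], although this can fail with constraints [14] or for exceptional steps [16]. As for rates, Knyazev and Lashuk [11] show that variable preconditioning can reduce the conjugate gradient method (CG) to the speed of steepest descent. Kuruzov, Dorofeev, and Gasnikov [12] prove a related loss of acceleration for subspace optimization on nonquadratic convex functions.

In this paper we show that the misconvergence of MDGSVD can be permanent. For all finite restart dimensions that leave room for an expansion, we construct well-conditioned diagonal pairs on which an interior generalized singular vector attracts an open set of starting vectors. For large versions of these pairs, this set has probability close to one. We also show that the steepest descent factor of [18] cannot be improved for MDGSVD, however large the search space is allowed to grow. All results concern exact arithmetic.

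Section 2 restates the method in terms of subspaces, and Section 3 treats the rate. In Section 4 we construct the pair for the main result, and in Section 5 we analyze the iteration near the wrong limit. Section 6 contains the main result and its consequences for random starts and perturbed pairs. Section 7 concludes.

## 2 The multidirectional method

Let $A$ and $B$ be real nonsingular $n\times n$ matrices, and put $N=A^*A$ and $G=B^*B$. The generalized singular values $\sigma_1\le\dots\le\sigma_n$ and right vectors $x_i$ satisfy $Nx_i=\sigma_i^2Gx_i$. We seek $\sigma_1$; exchanging $A$ and $B$ turns our examples into examples for the largest value. A Ritz pair $(\theta,y)$ on a subspace $\mathcal W$ satisfies $0\ne y\in\mathcal W$ and $(N-\theta G)y\perp\mathcal W$. Norms and angles are Euclidean unless stated otherwise.

The expansion vectors in [18, Alg. 3] are multiples of $Ny$ and $Gy$. Its truncation and restart retain leading columns of a triangular GSVD, and these span the same space as the leading Ritz vectors. The method therefore generates the following subspaces.

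**Algorithm 1** (MDGSVD).
**Input:** Pair $(A,B)$, vectors $w_1,w_2$, dimensions $j\ge1$ and $\ell\ge j+2$.

1. Let $(\tilde\sigma_0^2,y_0)$ be the smallest Ritz pair on $\operatorname{span}\{w_1,w_2\}$, and let $\mathcal W_0=\operatorname{span}\{y_0\}$.
2. For $k=0,1,\dots$, perform steps 3–5.
3. Let $\mathcal W_k^+=\mathcal W_k+\operatorname{span}\{Ny_k,Gy_k\}$, with smallest Ritz pair $(\tilde\sigma_{k+1}^2,y_{k+1})$.
4. If $\dim\mathcal W_k^+<\ell$, let $\mathcal W_{k+1}$ be spanned by all Ritz vectors except the one with the largest Ritz value.
5. Otherwise restart: let $\mathcal W_{k+1}$ be spanned by the $j$ Ritz vectors with the smallest Ritz values.

The choice $\ell=\infty$ means that there are no restarts. For finite $\ell$, the first $j-1$ iterations are followed by *cycles* of
$$p=\ell-j-1$$
iterations, each ending in a restart. A *breakdown* occurs if $\dim\mathcal W_k^+<\dim\mathcal W_k+2$, and a *tie* occurs if equal Ritz values make a selection ambiguous.

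We often regard $y_0$ as the starting vector. Every $y_0$ with Rayleigh quotient below $\sigma_{n-2}^2$ can arise in step 1: take $w_1=y_0$, and take $w_2\in\operatorname{span}\{x_{n-2},x_{n-1},x_n\}$ orthogonal to $Ny_0$ and $Gy_0$.

In the absence of breakdown, the residual $r_k=(N-\tilde\sigma_k^2G)y_k$ is a nonzero vector of $\mathcal W_k^+$, so that $\tilde\sigma_{k+1}<\tilde\sigma_k$. Suppose that $\sigma_1$ is simple, and let $\kappa$ be the condition number of $N-\sigma_1^2G$ on $(Gx_1)^\perp$. The bound of [18, Prop. 4] is
$$
\sin^2(\operatorname{span}\{y_k,r_k\},x_1)\le q^2\sin^2(y_k,x_1)+O(\sin^3(y_k,x_1)),\qquad q=\frac{\kappa-1}{\kappa+1}. \tag{1}
$$

We specify our pairs through positive diagonal matrices $N$ and $G$, taking $A=N^{1/2}$ and $B=G^{1/2}$. They have the form $A=CD$, $B=SD$ of the first test problem in [18]. In the proofs we work with a pencil $(M,G)$, where $M$ is a positive multiple of $N-G$. This changes neither the Ritz vectors nor their order.

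## 3 The worst-case rate

The bound (1) uses only a two-dimensional part of the search space, and its sharpness for a single step is classical. One might expect the remaining directions to improve later steps. However, the second expansion vector can supply a useless Ritz vector in every iteration, which the truncation then keeps in place of the useful one.

**Theorem 1.** *Let $\kappa>1$, $\vartheta>0$, and $n\ge4$. There are a diagonal pair of order $n$, with this value of $\kappa$ and $\|B-I\|\le\vartheta$, and starting vectors $y_0(\epsilon)\to x_1$ with the following property. For all $j\ge1$ and $j+2\le\ell\le\infty$, and however ties are resolved, the first $n-3$ iterations have no breakdown for small $\epsilon>0$, and*
$$
\lim_{\epsilon\to0}\frac{\sin^2(\mathcal W_k,x_1)}{\sin^2(y_0,x_1)}
=\lim_{\epsilon\to0}\frac{\tilde\sigma_k^2-\sigma_1^2}{\tilde\sigma_0^2-\sigma_1^2}
=\left(\frac{\kappa-1}{\kappa+1}\right)^{2k},\qquad 0\le k\le n-3. \tag{2}
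$$

*Proof.* Let $\Gamma$ be diagonal of order $n-3$ with distinct entries in $(1,\min\{\kappa,1+\vartheta\})$. Set
$$G=I_3\oplus\Gamma,\qquad M=\operatorname{diag}(0,1,\kappa)\oplus\Gamma,\qquad N=G+M,\qquad E=G-I.$$
Then $\sigma_1=1$, $x_1=e_1$, and the condition number is $\kappa$. Take
$$y_0=e_1+\epsilon(e_2+\kappa^{-1}e_3)+z_0,\qquad z_0=\epsilon^2(e_4+\dots+e_n),$$
and let $\mathcal E_k=\operatorname{span}\{Ez_0,\dots,E^kz_0\}$. Split $y_k=u_k+z_k$ into its first three and its remaining coordinates. We show by induction that, with $y_k$ scaled to have first entry 1,

- $u_k=e_1+\epsilon q^k(e_2+(-1)^k\kappa^{-1}e_3)+o(\epsilon)$ and $z_k=O(\epsilon^2)$;
- $z_k\in\zeta_kz_0+\mathcal E_k$ for some $\zeta_k\neq0$;
- $\mathcal W_k=\operatorname{span}\{y_k\}\oplus\mathcal D_k$, where $\mathcal D_k\subset\mathcal E_k$ is $G$-orthogonal to $z_k$.

These statements hold for $k=0$. Assume them for some $k<n-3$. The vectors $z_0,\dots,E^kz_0$ are independent, so $z_k\ne0$. Since $z_k^*GEz_k>0$, the vector $Ey_k=Ez_k$ is not in $\mathcal D_k$.

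Let $\mathcal D^+=\mathcal D_k\oplus\operatorname{span}\{Ez_k\}$, let $\hat z$ be the component of $z_k$ that is $G$-orthogonal to $\mathcal D^+$, and put $\hat y=u_k+\hat z$. From $My_k=Mu_k+z_k+Ez_k$ we obtain
$$\mathcal W_k^+=\mathcal D^+\oplus\mathcal P,\qquad \mathcal P=\operatorname{span}\{\hat y,\,Mu_k+\hat z\}=\operatorname{span}\{\hat y,\,G^{-1}M\hat y\}.$$
This sum is orthogonal with respect to both $G$ and $M$. All Ritz values of $(M,G)$ on $\mathcal D^+$ equal 1. As $\epsilon\to0$, the space $\mathcal P$ tends to the plane $\operatorname{span}\{e_1,e_2+(-1)^ke_3\}$, whose Ritz values are $0$ and $(1+\kappa)/2>1$.

Hence there is no breakdown, and $\mathcal P$ carries both the smallest Ritz value and the largest one, say $\mu$. Whether or not a restart occurs, $\mathcal W_{k+1}$ is spanned by $y_{k+1}$ and a subspace of $\mathcal D^+$. Because $\mathcal P$ is a two-dimensional Krylov space of the $G$-self-adjoint matrix $G^{-1}M$,
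$$y_{k+1}=(I-\mu^{-1}G^{-1}M)\hat y=(I-\mu^{-1}M)u_k+(1-\mu^{-1})\hat z .$$
Here $1-1/\mu\to q$ and $1-\kappa/\mu\to-q$, which completes the induction.

Finally, $\sin(u_k,e_1)\le\sin(\mathcal W_k,e_1)\le\sin(y_k,e_1)$, and both outer terms equal $\epsilon q^k\sqrt{1+\kappa^{-2}}+o(\epsilon)$. Also $\tilde\sigma_k^2-1=\epsilon^2q^{2k}(1+\kappa^{-1})+o(\epsilon^2)$. This gives (2). ∎

Residual expansion has no difficulty with this example. Its first two residuals are $\epsilon(e_2+e_3)+o(\epsilon)$ and $\epsilon q(e_2-e_3)+o(\epsilon)$, so after two iterations its search space contains a vector $e_1+o(\epsilon)$. For GDGSVD with $\ell\ge3$, the limits in (2) therefore vanish already at $k=2$.

## 4 A pair with a hidden generalized singular value

We now turn to the limit of the iteration. A simple example shows that the second expansion vector can favor the wrong value.

**Example 1.** Let $B=\operatorname{diag}(1,2,1,\dots,1)$ and $A=B\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Then $(G-I)y_0$ is a multiple of $e_2$. For generic $y_0$ we get $\mathcal W_0^+=\operatorname{span}\{e_2\}\oplus\operatorname{span}\{\hat y,N\hat y\}$, where $\hat y$ is $y_0$ with its second entry set to zero. If the Ritz values on the second summand exceed $\sigma_2^2$, then $y_1=e_2$ and the residual vanishes.

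This run ends in a breakdown, which an implementation could detect. To obtain a run that continues normally forever, we must keep the entire search space away from $x_1$ through infinitely many restarts.

Fix $j$ and a finite $\ell$. Split $\mathbb R^{\ell+3}$ into coordinate subspaces
$$\mathbb R^{\ell+3}=\operatorname{span}\{x_2\}\oplus\mathcal U\oplus\mathcal V,\qquad \mathcal V=\mathcal L\oplus\mathcal J\oplus\operatorname{span}\{x_1\},$$
where $x_1$ and $x_2$ are coordinate vectors. Define diagonal matrices $X$ and $Y$ as follows.

| Block | Dimension | Entries of $X$ | Entries of $Y$ |
|---|---|---|---|
| $x_2$ | $1$ | $0$ | $0$ |
| $\mathcal U$ | $2$ | $0$ | $5,\ 11$ |
| $\mathcal L$ | $j-1$ | $l_i=i/j$, $\ 1\le i<j$ | $0$ |
| $\mathcal J$ | $p+1$ | $t_i=3-\cos(i\pi/p)$, $\ 0\le i\le p$ | $0$ |
| $x_1$ | $1$ | $s$ | $-h$ |

Here $h>8$ is a parameter, and $s\in(0,4+h/2]$ will be chosen below. For a given $\sigma\in(0,1)$ put
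$$
M=X+Y,\qquad G=I+\xi X,\qquad N=G+cM,\qquad \xi=h^{-2},\qquad c=\frac{(1-\sigma^2)(1+\xi s)}{h-s}. \tag{3}
$$
The generalized singular values are distinct. The two smallest are $\sigma_1=\sigma$ and $\sigma_2=1$, with vectors $x_1$ and $x_2$, and the largest is $\sqrt{1+11c}$. As $h\to\infty$ we have $G\to I$ and $c\to0$, and hence $\kappa\to1$.

Since $\operatorname{span}\{I,N,G\}=\operatorname{span}\{I,X,Y\}$, the method effectively expands with $Xy_k$ and $Yy_k$. We will see that near $x_2$ it performs steepest descent on $\mathcal U$ and restarted CG on $\mathcal J$, while the other $j-1$ vectors kept at a restart stay close to $\mathcal L$. We choose $s$ so that each cycle annihilates the component along $x_1$ to first order.

We need some standard facts about CG [8]. For $a\in\mathcal L\oplus\mathcal J$, let $\mathcal K_m(a)=\operatorname{span}\{Xa,\dots,X^ma\}$. The CG errors $a_0=a,a_1,\dots$ for the matrix $X$ are determined by $a_m\in a+\mathcal K_m(a)$ and $Xa_m\perp\mathcal K_m(a)$. If $a$ has at least $m$ nonzero entries, then $Xa_0,\dots,Xa_{m-1}$ is a basis of $\mathcal K_m(a)$, and
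$$
a_m=a_{m-1}-\sum_{i<m}\gamma_{mi}Xa_i\qquad\text{with all }\gamma_{mi}>0, \tag{4}
$$
because the step lengths and direction coefficients of CG are positive. The Ritz values $t$ of $X$ on $\mathcal K_m(a)$ are simple, and so are the Ritz values $t/(1+\xi t)$ of $(M,G)$.

On $\mathcal U$, a steepest descent step is
$$
u'=u-\alpha Yu,\qquad \alpha=\frac{u^*Y^2u}{u^*Y^3u}. \tag{5}
$$

The next proposition combines the periodicity found by Akaike [2] and Forsythe [6] (see also [4, Thm. 4.1]) with Greenbaum's worst-case vector for CG [7]. Let $T_p$ be the Chebyshev polynomial of degree $p$, and define
$$u_\star=(1/5,\,1/11)\in\mathcal U,\qquad a_\star\in\mathcal J,\quad (a_\star)_i=t_i^{-1}\prod_{m\ne i}|t_i-t_m|^{-1/2}.$$

**Proposition 2.**

1. *Two steps (5) map every $u$ near $u_\star$ to a positive multiple of itself. For $u=u_\star$ the factor is $(3/8)^2$, both steps have $\alpha=1/8$, and the directions $Yu$ are $(1,1)$ and $(1,-1)$ up to scaling.*
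2. *Two successive runs of $p$ CG steps map every $a\in\mathcal J$ near $a_\star$ to a positive multiple of itself. For $a=a_\star$ the factor is $T_p(3)^{-2}$, both runs have the same coefficients $\gamma_{mi}$, and their spaces $\mathcal K_p$ are distinct hyperplanes of $\mathcal J$.*

*Proof.* We begin with part 2. The vector $a'=T_p(3I-X)a_\star/T_p(3)$ lies in $a_\star+\mathcal K_p(a_\star)$ and has entries $(-1)^i(a_\star)_i/T_p(3)$. For $1\le m\le p$, the product $(X^ma_\star)^*Xa'$ is a multiple of the divided difference of $t^{m-1}$ at $t_0,\dots,t_p$, and so vanishes. Thus the first run ends at $a'$.

CG commutes with scaling and with sign changes of the coordinates. The second run therefore has the same coefficients and ends at $a_\star/T_p(3)^2$. The two hyperplanes have the nonparallel normals $Xa'$ and $Xa_\star$.

For $a$ near $a_\star$, let $a'$ and $a''$ be the results of the two runs. The relations $a^*X^{m+1}a'=0$, $1\le m\le p$, show that $Xa$ is normal to the hyperplane $\mathcal K_p(a')$. So is $Xa''$. Hence $a''$ is a multiple of $a$, and the factor is positive by continuity.

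For part 1, a direct calculation gives $\alpha=1/8$ and $u_\star'=\frac38(1/5,-1/11)$. The rest follows as above with $p=1$. ∎

From now on, $\gamma_{mi}$ denotes the coefficients for $a_\star$. Define polynomials by
$$
\chi_0(t)=1,\qquad \chi_m(t)=(1+h/8)\chi_{m-1}(t)-t\sum_{i<m}\gamma_{mi}\chi_i(t),\qquad 1\le m\le p. \tag{6}
$$

**Proposition 3.** *The polynomial $\chi_p$ has a zero in $(0,4+h/2]$.*

*Proof.* All $\chi_m(0)$ are positive. Since $\gamma_{10}=a_\star^*X^2a_\star/a_\star^*X^3a_\star\ge1/4$, the zero $s_1$ of $\chi_1$ lies in $(0,4+h/2]$. Suppose that $\chi_1,\dots,\chi_{m-1}$ have smallest positive zeros $s_1\ge\dots\ge s_{m-1}$. At $s_{m-1}$ all of them are nonnegative and $\chi_{m-1}$ vanishes, so (6) gives $\chi_m(s_{m-1})\le0$. Thus $\chi_m$ has a zero in $(0,s_{m-1}]$. ∎

We take $s$ to be such a zero, which completes the definition of the pair.

## 5 Local analysis

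In this section Ritz values refer to $(M,G)$. The iteration is singular at $x_2$, where $Xy$ and $Yy$ both vanish, and these two vectors will tend to zero at different rates. We remove the singularity with two scaling parameters.

A *state* $(\epsilon,\delta,u,v,\mathcal Z,R)$ consists of real numbers $\epsilon$ and $\delta$, vectors $u\in\mathcal U$ and $v\in\mathcal V$, a subspace $\mathcal Z\subset\mathcal V$, and a linear map $R:\mathcal Z\to\mathcal U$. It represents
$$
y=x_2+\epsilon(u+\delta v),\qquad \mathcal W=\operatorname{span}\{y\}\oplus\{z+\delta Rz:z\in\mathcal Z\}. \tag{7}
$$
Steps 3–5 of Algorithm 1 make sense for such $y$ and $\mathcal W$ whether or not $y$ is a Ritz vector. Analytic dependence on subspaces is understood in the usual local coordinates.

Put $\mathcal Z^+=\mathcal Z+\operatorname{span}\{Xv\}$. We call the state *regular* if $u\ne0$, $Xv\notin\mathcal Z$, and the Ritz values on $\mathcal Z^+$ are simple and lie in $(0,5)$. We then extend $R$ to $\mathcal Z^+$ by $RXv=0$.

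**Proposition 4.** *Near every regular state with $\epsilon=\delta=0$ there is an analytic map*
$$(\epsilon,\delta,u,v,\mathcal Z,R)\mapsto(\epsilon,\delta,u',v',\mathcal Z',R')$$
*that, for $\epsilon\delta\ne0$, represents one iteration of Algorithm 1 without breakdown or tie. For $\epsilon=\delta=0$ it has the following form.*

*(a) The vector $u'$ and the scalar $\alpha$ are given by (5).*

*(b) We have $v'\in v-\alpha Yv+\mathcal Z^+$, and $z^*Mv'+(Rz)^*Yu'=0$ for all $z\in\mathcal Z^+$.*

*(c) Without a restart, $\mathcal Z'=\mathcal Z^+$. At a restart, $\mathcal Z'$ is spanned by the Ritz vectors for the $j-1$ smallest Ritz values on $\mathcal Z^+$.*

*(d) For every Ritz pair $(\theta,z)$ on $\mathcal Z^+$ with $z\in\mathcal Z'$,*
$$R'z\in Rz+\operatorname{span}\{Yu\},\qquad (Yu)^*(Y-\theta I)R'z+(Yv)^*(M-\theta G)z=0 .$$

*Proof.* We have $Xy=\epsilon\delta Xv$ and $Yy=\epsilon(Yu+\delta Yv)$. For $\epsilon\delta\ne0$, the expanded space is therefore
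$$\mathcal W^+=\operatorname{span}\{y\}\oplus\mathcal D,\qquad \mathcal D=\operatorname{span}\{Yu+\delta Yv\}\oplus\{z+\delta Rz:z\in\mathcal Z^+\}.$$
We use this formula to define $\mathcal W^+$ for $\epsilon\delta=0$ as well. Near the given state it is an analytic family of subspaces of dimension $\dim\mathcal W+2$.

At $\epsilon=\delta=0$ it equals $\operatorname{span}\{x_2\}\oplus\operatorname{span}\{Yu\}\oplus\mathcal Z^+$. The Ritz values are then $0$, one value in $[5,11]$, and those on $\mathcal Z^+$, and all of them are simple. Hence the new Ritz pair $(\theta',y')$, scaled by $x_2^*y'=1$, and the retained space $\mathcal W'$ are analytic. The space $\mathcal W'\cap x_2^\perp$ is the graph of an analytically varying map $\hat R:\mathcal Z'\to\mathcal U$ over a subspace $\mathcal Z'\subset\mathcal V$, and (c) holds.

If $\epsilon=0$, then $y'=x_2$. If $\delta=0$, then $\mathcal W^+=\operatorname{span}\{x_2+\epsilon u,Yu\}\oplus\mathcal Z^+$. This sum is orthogonal for $M$ and $G$, and its first summand carries the smallest and the largest Ritz value. In this case $y'$ has no component in $\mathcal V$, and $\hat R=0$.

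It follows that the $\mathcal U$-component of $y'$ is divisible by $\epsilon$, its $\mathcal V$-component by $\epsilon\delta$, and $\hat R$ by $\delta$. The quotients $u'$, $v'$, and $R'$ are analytic.

Since $y'-y\in\mathcal D$, we can write
$$u'+\delta v'=u+\delta v-\alpha(Yu+\delta Yv)+z_0+\delta Rz_0,\qquad z_0\in\mathcal Z^+.$$
The Galerkin condition gives $(M-\theta'G)(u'+\delta v')\perp\mathcal D$. Both relations extend by continuity to $\epsilon=0$, where $\theta'=0$. The $\mathcal V$-component of the first is $z_0=\delta(v'-v+\alpha Yv)$. Test the second with $Yu+\delta Yv$ and with $\delta^{-1}(z+\delta Rz)$, and let $\delta\to0$. This yields (a) and (b).

For (d), keep $\epsilon=0$. The pair $(\theta,z)$ continues analytically to a retained Ritz pair $(\theta_\delta,z_\delta+\delta R'z_\delta)$ on $\mathcal D$. Write this vector as $\hat z+\delta R\hat z+\omega(Yu+\delta Yv)$, where $\hat z\in\mathcal Z^+$ tends to $z$. Comparing $\mathcal U$-components gives $R'z_\delta-R\hat z\in\operatorname{span}\{Yu\}$. Now test the Galerkin condition with $\delta^{-1}(Yu+\delta Yv)$ and let $\delta\to0$, using $M=Y$ and $G=I$ on $\mathcal U$. ∎

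One special case will be used twice. If $\epsilon=\delta=0$, $R=0$, and $Yv=0$, then (b) and (d) reduce to
$$
R'=0,\qquad v'\in v+\mathcal Z^+,\qquad Mv'\perp\mathcal Z^+. \tag{8}
$$
These conditions determine $v'$, because $M$ is positive definite on $\mathcal Z^+$.

At the start of a cycle, $\dim\mathcal Z=j-1$. Let $f_1,\dots,f_{j-1}$ be the coordinate vectors of $\mathcal L$; their eigenvalues are $\theta_i=l_i/(1+\xi l_i)<1$. A subspace $\mathcal Z$ near $\mathcal L$ has a unique basis
$$z_i=f_i+g_i+\eta_ix_1,\qquad g_i\in\mathcal J .$$
Put $d_i=Rz_i$, and write $v=b+a+\phi x_1$ with $b\in\mathcal L$ and $a\in\mathcal J$. We group the coordinates of the state as
$$P=(u,a,\eta),\qquad Q=(\epsilon,\delta,\phi,d,g,b),$$
and set $P_\star=(u_\star,a_\star,0)$. For $j=1$ the coordinates $\eta,d,g,b$ are absent.

Suppose that $Q=0$ and that $P$ is near $P_\star$. Then $\mathcal Z$ is orthogonal to $\mathcal J$ for both $M$ and $G$. Its Ritz values are close to the $\theta_i$, so they are simple, positive, and below the eigenvalues on $\mathcal J$. By induction with (8), every step of the cycle is regular, step $m$ has $\mathcal Z^+=\mathcal Z\oplus\mathcal K_m(a)$, and $v$ runs through the CG errors. The restart returns the original $\mathcal Z$, and the same description applies to the next cycle.

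We may therefore define an analytic map $\Phi$ near $(P_\star,0)$ as follows. Perform two cycles, and denote the result by double primes. Put $\rho_u=\|u''\|/\|u\|$ and $\rho_a=\|a''\|/\|a\|$, and pass to the state
$$
\Big(\rho_u\epsilon,\ \frac{\rho_a}{\rho_u}\delta,\ \frac{u''}{\rho_u},\ \frac{v''}{\rho_a},\ \mathcal Z'',\ \frac{\rho_u}{\rho_a}R''\Big). \tag{9}
$$
This rescaling does not change $y$ or $\mathcal W$ in (7). Proposition 2 gives
$$
\Phi(P,0)=(P,0)\qquad\text{for all }P\text{ near }P_\star. \tag{10}
$$
The next result shows that this family of fixed points is attracting.

**Proposition 5.** *Write $\Phi(P,Q)=(\hat P,\hat Q)$. The derivative $\partial\hat Q/\partial Q$ at $(P_\star,0)$ has spectral radius less than one.*

*Proof.* At $(P_\star,0)$ we have $\rho_u=(3/8)^{2p}$ and $\rho_a=T_p(3)^{-2}$. The formula $2T_p(3)=(3+\sqrt8)^p+(3-\sqrt8)^p$ gives $3^p\le T_p(3)<6^p$, and hence
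$$
(4/9)^{2p}<\rho_a/\rho_u\le(8/9)^{2p}. \tag{11}
$$
By (9), the rows of the derivative for $\epsilon$ and $\delta$ contain only the diagonal entries $\rho_u<1$ and $\rho_a/\rho_u<1$. To find the other eigenvalues we may set $\epsilon=\delta=0$ and use (a)–(d).

Perturb $(\phi,d,g,b)$ by $O(\mu)$, and write $\doteq$ for equality up to $O(\mu^2)$. During both cycles, all states are within $O(\mu)$ of the unperturbed ones, for which $R=0$, $v\in\mathcal J$, and $\mathcal Z^+=\mathcal L\oplus\mathcal K_m$. In particular $R=O(\mu)$, and the $x_1$-components of $v$ and of all unit vectors in $\mathcal Z^+$ are $O(\mu)$. Within a cycle the vectors $z_i$ remain in $\mathcal Z$, and $d_i$ denotes the current value of $Rz_i$.

*The coordinate $\phi$.* Let $v_0,\dots,v_p$ be the values of $v$ in one cycle, with $x_1$-components $\phi_0,\dots,\phi_p$. By (b),
$$v_m=v_{m-1}-\alpha Yv_{m-1}-\sum_{i<m}\tilde\gamma_{mi}Xv_i+z,\qquad z\in\operatorname{span}\{z_1,\dots,z_{j-1}\}.$$
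Comparison with the unperturbed recurrence (4) gives $\alpha=1/8+O(\mu)$, $\tilde\gamma_{mi}=\gamma_{mi}+O(\mu)$, and $z=O(\mu)$. The $x_1$-component of $z$ is thus $O(\mu^2)$, and
$$\phi_m\doteq(1+h/8)\phi_{m-1}-s\sum_{i<m}\gamma_{mi}\phi_i .$$
By (6) and the choice of $s$, we get $\phi_p\doteq\chi_p(s)\phi_0=0$.

*The coordinates $d_i$.* Let $(\theta,z)$ be the Ritz pair on $\mathcal Z^+$ that lies within $O(\mu)$ of $(\theta_i,f_i)$. Then $Rz\doteq d_i$, and $R'z$ equals the next value of $d_i$ up to $O(\mu^2)$. The term $(Yv)^*(M-\theta G)z$ in (d) is $O(\mu^2)$, since it is a multiple of the product of the $x_1$-components of $v$ and $z$.

To first order, each step therefore projects $d_i$ along $Yu$, orthogonally for the inner product defined by $Y-\theta_iI$ on $\mathcal U$. In this inner product, the cosine of the angle between the lines through $(1,1)$ and $(1,-1)$ is $3/(8-\theta_i)<3/7$. The product of the $2p$ alternating projections thus has spectral radius less than $(3/7)^{2p}$. By (11), the spectral radius after the rescaling (9) is less than
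$$(3/7)^{2p}(9/4)^{2p}=(27/28)^{2p}.$$

*The coordinates $g_i$.* These change only at a restart. Let $z_i'=f_i+g_i'+\eta_i'x_1$ be the new basis. The difference $z_i'-z_i$ is a vector of size $O(\mu)$ in $\mathcal Z^+$, so $g_i'-g_i$ lies in $\mathcal K_p$ up to $O(\mu^2)$.

The Ritz vector $z$ above differs from $z_i'$ by a vector of size $O(\mu)$ in $\mathcal Z'$, so its $\mathcal J$-component is $g_i'+O(\mu^2)$. Its residual $(M-\theta G)z$ has size $O(\mu)$ and is orthogonal to $\mathcal Z^+$. Consequently, $(M-\theta_iG)g_i'$ is orthogonal to $\mathcal K_p$ up to $O(\mu^2)$.

To first order, a restart thus projects $g_i$ along $\mathcal K_p$, orthogonally for $M-\theta_iG$, which is positive definite on $\mathcal J$. The hyperplanes $\mathcal K_p$ of the two cycles differ by Proposition 2. Hence the product of the two projections has norm less than one in this inner product.

*The coordinate $b$.* In the last step of the second cycle, take $z=z_i$ in (b). This gives
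$$l_ib_i''\doteq-g_i^*Xa''-d_i^*Yu'',$$
with the current values of $g_i$ and $d_i$. To first order, these depend only on the initial $g$ and $d$. In particular, $b''$ does not depend on $b$ to first order.

The derivative is therefore block triangular. Its diagonal blocks for $\phi$ and $b$ vanish, and all the others have spectral radius less than one. ∎

## 6 Misconvergence

It remains to show that the iteration can enter the attracting region from a one-dimensional search space.

**Theorem 6.** *Let $j\ge1$, $j+2\le\ell<\infty$, $0<\sigma<1$, and $\vartheta>0$. There is a pair of positive diagonal matrices of order $\ell+3$ with*
$$\|B-I\|\le\vartheta,\qquad\kappa\le1+\vartheta,\qquad \sigma=\sigma_1<1=\sigma_2<\dots<\sigma_{\ell+3}\le1+\vartheta,$$
*and a nonempty open set $\Omega$, such that the following hold for Algorithm 1 and every $y_0\in\Omega$.*

1. *No iteration has a breakdown or a tie.*
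2. *The values $\tilde\sigma_k$ decrease strictly to $\sigma_2$, and $\sin(y_k,x_2)=O(\rho^k)$ for some $\rho<1$.*
3. *We have $\cos(\mathcal W_k,x_1)\le\vartheta$ for all $k$.*

*Proof.* Take the pair (3) with $h$ so large that the displayed inequalities hold. By Proposition 5 and (10), there are a norm and constants $\varrho<1$ and $C$ such that
$$\|\hat Q\|\le\varrho\|Q\|,\qquad\|\hat P-P\|\le C\|Q\|$$
near $(P_\star,0)$. While an orbit of $\Phi$ stays in this region, $P$ moves by at most $C\|Q\|/(1-\varrho)$ in total, where $Q$ is the initial value. Hence all orbits that start in a sufficiently small open neighborhood $\mathcal O$ of $(P_\star,0)$ stay as close to that point as we wish, and along them $Q\to0$ geometrically.

If $\epsilon\delta\ne0$ initially, then (9) preserves this property, and the orbit describes a run of Algorithm 1. Statement 1 for this run follows from Proposition 4. Statement 2 follows from (7), since $\epsilon\to0$ geometrically and the other coordinates are bounded. Statement 3 follows by continuity, since $\mathcal W\perp x_1$ in every step of the orbit of $(P_\star,0)$.

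We now consider the first $j-1$ iterations. Put $\pi(t)=\prod_{i<j}(1-t/l_i)$ and $f=f_1+\dots+f_{j-1}$. The matrix $\pi(X)$ is invertible on $\mathcal J$, so for $\omega>0$ we can define
$$u^0=(8/3)^{j-1}\big(1/5,\,(-1)^{j-1}/11\big),\qquad v^0=\omega^{-1}f+\pi(X)^{-1}a_\star .$$
Start from the state $(0,0,u^0,v^0,\{0\},0)$. By (8), its first $j-1$ steps are regular and perform CG on $\mathcal L\oplus\mathcal J$. They end with
$$u=u_\star,\qquad R=0,\qquad\mathcal Z=\mathcal K_{j-1}(\omega v^0),\qquad v=\pi_\omega(X)v^0,$$
where $\pi_\omega$ is the CG error polynomial of degree $j-1$ for $\omega v^0$. In particular, $\eta$, $\phi$, and $d$ vanish.

As $\omega\to0$ we have $\omega v^0\to f$. The space $\mathcal K_{j-1}(f)=\mathcal L$ has the full dimension $j-1$, and the CG error polynomial for $f$ is $\pi$. Hence $g\to0$, $\pi_\omega\to\pi$, and $a\to a_\star$. The condition $Mv\perp z_i$ gives $l_ib_i=-g_i^*Xa\to0$. Thus the final state lies in $\mathcal O$ for some fixed small $\omega$. (For $j=1$ the initial state is already $(P_\star,0)$.)

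By Proposition 4, the final state still lies in $\mathcal O$ for fixed small $\epsilon,\delta\ne0$ and all $(u,v)$ near $(u^0,v^0)$. These first iterations have no breakdown or tie, and their search spaces are nearly orthogonal to $x_1$. The nonzero multiples of the corresponding vectors $x_2+\epsilon(u+\delta v)$ form the required open set. ∎

The problem in Theorem 6 is easy by the measure (1), whose factor $q$ is at most $\vartheta/2$. Even the power method for $B^*B-A^*A=-cM$, which uses the same matrix-vector products, converges to $x_1$ with a factor of at most $22/(h-8)$ per step for large $h$.

The order $\ell+3$ is within one of the smallest possible. If $n\le\ell+1$, then interlacing gives $\tilde\sigma_k\le\sigma_2$ at the first restart, and one more iteration without breakdown makes this inequality strict.

The set $\Omega$ may be small, but repeating diagonal entries steers a random start into it.

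**Corollary 7.** *For $j,\ell,\sigma,\vartheta$ as in Theorem 6, there is a $\beta>0$ such that for all sufficiently large $n$ the following holds. There is a diagonal pair of order $n$ with $\|B-I\|\le\vartheta$, $\kappa\le1+\vartheta$, and*
$$\sigma=\sigma_1<1=\sigma_2\le\dots\le\sigma_n\le1+\vartheta,$$
*on which Algorithm 1, started with independent standard Gaussian vectors $w_1$ and $w_2$, has the following behavior with probability at least $1-e^{-\beta n}$. It meets no breakdown or tie, $\tilde\sigma_k$ decreases strictly to $1$, and the direction of $y_k$ converges linearly to a generalized singular vector for the value $1$.*

*Proof.* The vector $x_2+\epsilon(u^0+\delta v^0)\in\Omega$ has entry zero at $x_1$ and nonzero entries elsewhere. Sign changes of the coordinates commute with $N$ and $G$. We may therefore assume that $\Omega$ contains a unit vector $\bar y$ with $\bar y_1=0$ and $\bar y_i>0$ for $i>1$, where index 1 refers to $x_1$. Repeat the $i$th diagonal entries of $A$ and $B$ exactly $n_i$ times, where $n_1=1$, $n_i=\bar y_i^2n+O(1)$, and $\sum_i n_i=n$.

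Let $W_i$ be the $n_i\times2$ block of $[w_1\ w_2]$ that belongs to index $i$. By Bernstein's inequality, all $\ell+3$ matrices $W_i^*W_i/n$ lie within any fixed distance of $\bar y_i^2I_2$, except with probability exponentially small in $n$. We can scale $y_0=[w_1\ w_2]t/\sqrt n$ with a unit vector $t\in\mathbb R^2$. Whatever $t$ is, the vector of block norms of $y_0$ then lies in $\Omega$.

Map the $i$th coordinate vector of $\mathbb R^{\ell+3}$ to the normalized $i$th block of $y_0$, using $x_1$ itself if the first block vanishes. This isometry intertwines the small and the large matrices $N$ and $G$. It therefore maps a run from Theorem 6 onto the present run. Finally, a tie in step 1 requires $(w_1,w_2)$ to lie in a proper algebraic subset, which has probability zero. ∎

For a fixed tolerance, neither the diagonal structure nor the multiplicities are needed.

**Corollary 8.** *Consider a pair from Corollary 7, and let $\tau>0$ and an integer $k_0$ be given. The pair has an open neighborhood among all real pairs of order $n$ with the following property. For each pair in it, with probability at least $1-2e^{-\beta n}$ over the Gaussian start, Algorithm 1 reaches without breakdown an iteration $k\ge k_0$ at which*
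$$
\tilde\sigma_k>1\qquad\text{and}\qquad\|r_k\|<\tau\|y_k\|. \tag{12}
$$

*Proof.* For the unperturbed pair, let $\mathcal S_k$ be the set of $(w_1,w_2)$ for which (12) holds and no breakdown or tie occurs up to iteration $k$. By Corollary 7, some $\mathcal S_k$ with $k\ge k_0$ has a compact subset of probability at least $1-2e^{-\beta n}$. Finitely many iterations without breakdown or tie depend continuously on the pair and the starting vectors. The conditions that define $\mathcal S_k$ are therefore open in both, and by compactness they hold on this subset for all nearby pairs. ∎

The stopping criterion in [18, Eq. (8)] tests a quantity that is at most $\sqrt n\,\|r_k\|/(\|N\|_1\|y_k\|)$. Since $\tilde\sigma_k$ decreases, for every prescribed tolerance there is an open set of pairs on which the method, with high probability, stops and reports a value above $1$, although $\sigma_1$ is close to $\sigma$. Moreover, $k_0$ is arbitrary while $n$ is fixed. Thus, for fixed restart dimensions, no high-probability bound on the number of iterations can hold in terms of only the order and bounds on the gap and the condition numbers, even for generic pairs.

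## 7 Conclusion

We have found two limits on the convergence theory of MDGSVD. First, the steepest descent factor can be attained in arbitrarily many consecutive iterations, even without restarts. Second, for all $j\ge1$ and finite $\ell\ge j+2$, monotonic and linear convergence can lead to the wrong generalized singular value, on well-conditioned pairs with a large gap and with probability close to one.

The analysis concerns Algorithm 3 of [18] as stated there, in exact arithmetic. It does not cover variants that end a cycle with a single residual expansion. We have not estimated $\beta$, the order needed in Corollary 7, or the size of the neighborhood in Corollary 8, and we make no claim about how often these failures occur in applications. It remains open whether, for generic pairs and without a stopping criterion, the method eventually finds the extremal value from almost every start.

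## References

[1] K. Aishima, Global convergence of the restarted Lanczos and Jacobi–Davidson methods for symmetric eigenvalue problems, *Numer. Math.* 131 (2015), 405–423.

[2] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959), 1–16.

[3] J. L. M. van Dorsselaer, M. E. Hochstenbach, and H. A. van der Vorst, Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method, *SIAM J. Matrix Anal. Appl.* 22 (2001), 837–852.

[4] V. Faber, J. Liesen, and P. Tichý, On the Forsythe conjecture, arXiv:2209.14579.

[5] K. Fang and Z. Jia, The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations, arXiv:2608.04360.

[6] G. E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, *Numer. Math.* 11 (1968), 57–76.

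[7] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* 33 (1979), 181–193.

[8] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952), 409–436.

[9] M. E. Hochstenbach, A Jacobi–Davidson type method for the generalized singular value problem, *Linear Algebra Appl.* 431 (2009), 471–487.

[10] J. Huang and Z. Jia, A cross-product free Jacobi–Davidson type method for computing a partial generalized singular value decomposition (GSVD) of a large matrix pair, arXiv:2004.13975.

[11] A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.* 29 (2007), 1267–1280.

[12] I. Kuruzov, I. Dorofeev, and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

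[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, Gradient descent only converges to minimizers, *Proc. COLT* (2016), 1246–1257.

[14] M. Nouiehed, J. D. Lee, and M. Razaviyayn, Convergence to second-order stationarity for constrained non-convex optimization, arXiv:1810.02024.

[15] C. C. Paige and M. A. Saunders, Towards a generalized singular value decomposition, *SIAM J. Numer. Anal.* 18 (1981), 398–405.

[16] H. Schaeffer and S. G. McCalla, Extending the step-size restriction for gradient descent to avoid strict saddle points, arXiv:1908.01753.

[17] X. Shan, A structure-preserving LOBPCG method for computing several of the largest generalized singular triplets, arXiv:2609.32406.

[18] I. N. Zwaan and M. E. Hochstenbach, Generalized Davidson and multidirectional-type methods for the generalized singular value decomposition, arXiv:1705.06120.

[19] I. N. Zwaan and M. E. Hochstenbach, Multidirectional subspace expansion for one-parameter and multiparameter Tikhonov regularization, *J. Sci. Comput.* 70 (2017), 990–1009.
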